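# When is job rationing unavoidable? The self-respecting gig worker with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gig-economy model of Bihary, Csóka, Kerényi and Szimayer, a risk-neutral worker with hidden effort refuses any linear contract worth less than an exponentially weighted average of his past payoffs. The employer responds with recurrent layoffs. We ask whether the layoffs are caused by self-respect or by exponential forgetting. We allow the weights to be any mixture of exponentials whose rates have a finite second moment, for a worker who starts without a wage history. The answer depends on the renewal density $G$ of the weights. If $G$ is not square integrable, no policy combines positive long-run output, bounded average pay and a vanishing unemployment rate. If it is square integrable, an explicit policy without layoffs minimizes the loss in long-run average profit to first order as output volatility $\sigma$ tends to zero. For every such memory and small $\sigma$, one integral of $G$ determines the minimal loss up to constant factors that do not depend on the memory. For weights decaying like $t^{-1-\beta}$, rationing is unavoidable exactly when $\beta\ge1/2$. The loss is of order $\sigma^{2/3}$ for $\beta>1$, $\sigma^{2\beta/(4\beta-1)}$ for $1/2<\beta<1$, and $\sigma\sqrt{\log(1/\sigma)}$ for $\beta<1/2$.

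**Keywords:** Gig economy, Dynamic contracts, Reference dependence, Long memory, Job rationing, Stochastic Volterra equation

**JEL Classification:** C61, D86, D91, J41, J64

## 1 Introduction

Gig workers face unstable pay and unstable hours. Bihary et al. (2019) derive both from one behavioral assumption. A worker (the agent, he) accepts a job only if its expected utility reaches his *reference value*, an average of his past net payoffs. The employer (the principal, she) must use performance pay, which makes this demand fluctuate. When it becomes too high, she withholds work until it has fallen. This *job rationing* produces a positive long-run unemployment rate.

Their average has exponential weights, which makes the reference value a one-dimensional diffusion. Human forgetting is often better described by a power law (Wixted and Ebbesen, 1991). This raises a question that the diffusion model cannot answer: does a self-respecting worker have to be laid off, or is that a feature of one way of remembering? The answer matters for rules that guarantee continuous employment.

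The mechanism is that a demand which has been met is itself remembered. A lucky payoff raises today's demand, today's pay supports tomorrow's demand, and so on. We call the total effect of a shock after a given lag its *echo*. With exponential weights the echo never fades. With heavy-tailed weights it does, because the worker keeps giving weight to the time before the shock.

Our first contribution is a dichotomy, valid for mixtures of exponential weights under a second-moment condition. If the squared echo has infinite integral, then positive output at bounded average pay requires a positive unemployment rate. Guaranteed employment then eliminates all long-run profit, however small the noise. If the integral is finite, the principal can control demands by weakening incentives after bad luck. For small noise, guaranteed employment then costs her nothing to first order.

Our second contribution is the cost of moral hazard to a principal who maximizes long-run average profit. For small noise we determine it for every memory in the class, up to constant factors. The lower bound covers all history-dependent policies, including those that pay bonuses or vary incentives. The upper bound is attained by a work rota fixed in advance. In the square-integrable case we also find the exact leading constant.

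Unemployment as a discipline device goes back to Shapiro and Stiglitz (1984), and Zhu (2013) obtains recurrent suspensions of effort in a continuous-time contract. There the agent looks forward. Abi Jaber and Villeneuve (2022) study agency problems in which output has memory, and Possamaï and Talbi (2025) develop dynamic programming for Volterra dynamics with an application to contracts. Here the memory lies in the participation constraint.

Square summability of a renewal sequence is a known threshold in probability. It decides whether ancestral lines merge in the urn of Hammond and Sheffield (2013), and whether disorder is relevant in pinning models (Lacoin, 2010; Berger and Lacoin, 2018). Friesen and Jin (2022) obtain limit laws for a nonnegative Volterra process under integrability conditions on its resolvent. Alfonsi (2023) studies kernels that preserve nonnegativity, a property we use in a simple form. These works concern given dynamics, whereas our principal chooses both the volatility and the interruptions.

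Our main tool expresses the reference value through a stopping problem for a process that runs backward through the worker's history. It builds on Skorokhod's reflection formula and on Dynkin's (1963) link between optimal stopping and excessive majorants. We estimate the stopping problem with classical inequalities for Gaussian suprema. To our knowledge, neither the dichotomy nor the cost formula has been obtained before.

## 2 Model setup

Contracts and preferences follow the second-best model of Bihary et al. (2019). Let $B$ be a standard Brownian motion, and let $\chi_t\in\{0,1\}$ indicate whether a contract is struck. Output evolves as
$$dX_t=\chi_t(a_t\,dt+\sigma\,dB_t),\qquad \sigma>0.$$
A contract consists of a fixed payment and an output share $s_t\in[0,\bar s]$, where $\bar s\ge1$. Effort is hidden and costs $\alpha a_t^2/2$, so the risk-neutral agent chooses $a_t=s_t/\alpha$.

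The fixed payment is unrestricted. We can therefore describe a contract by its share $s_t$ and the expected utility $u_t$ that it gives the agent. We set $s_t=u_t=0$ when $\chi_t=0$. The agent's net payoff $U$ and the principal's expected profit rate $p$ satisfy
$$dU_t=u_t\,dt+\sigma s_t\,dB_t,\qquad p_t=S-S(1-s_t)^2-u_t,\qquad S=\frac1{2\alpha}.$$

We change the agent's memory. His *memory kernel* is
$$k(t)=\int\gamma e^{-\gamma t}\,\mu(d\gamma),$$
where $\mu$ is a probability distribution of sensitivities on $(0,\infty)$ with a finite second moment. Write $\kappa=k(0)$ and $K(t)=\int_t^\infty k$. A point mass gives the original model. A gamma distribution gives the power law $K(t)=(1+t)^{-\beta}$, for any $\beta>0$.

The agent starts without a wage history, and his reference value is
$$R_t=\int_0^t k(t-z)\,(dU_z+dL_z)\ \ge\ 0. \tag{1}$$
The continuous nondecreasing process $L$ starts at zero and increases only when $R=0$. It enforces the floor on self-respect at no direct cost to the principal. For an exponential kernel, (1) is the reflected process of the original model.

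A *policy* consists of progressively measurable processes $(\chi,s,u)$ and a continuous adapted solution $(R,L)$ of (1), such that
$$u_t\ge R_t\quad\text{whenever }\chi_t=1,$$
and $E\int_0^Tu_t\,dt<\infty$ for all $T$. Any filtered probability space carrying $B$ is allowed. The principal can always bring about $\chi_t=0$ by making an unacceptable offer. A policy provides *continuous employment* if $\chi\equiv1$. It may still set $s_t=0$, but it must then pay the agent's demand.

For a process $y$, write $\langle y\rangle_T=T^{-1}\int_0^TEy_t\,dt$. The *unemployment rate*, the *incentive distortion* and the principal's *loss* are
$$\nu_T=\langle1-\chi\rangle_T,\qquad \delta_T=\langle(1-s)^2\rangle_T,\qquad \ell_T=S-\langle p\rangle_T=\langle u\rangle_T+S\delta_T .$$
Note that $\nu_T\le\delta_T$. We consider a patient principal and define
$$\Lambda=\inf_{\text{policies}}\ \liminf_{T\to\infty}\ell_T .$$
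Let $\Lambda^c$ be the same infimum over policies with continuous employment. Setting $s=u=0$ shows that $\Lambda\le\Lambda^c\le S$.

If effort were observable, the principal would prescribe $a=1/\alpha$, keep $s=u=R=0$ and earn $S$. Thus $\Lambda$ is the cost of moral hazard.

The *echo* is the renewal density
$$G=k+k*k+k*k*k+\cdots .$$
It is positive and nonincreasing, with $G(0)=\kappa$ and $\int_0^\infty G=\infty$ (see the Appendix). Exponential memory gives $G\equiv\kappa$. We write $\|G\|$ for the norm in $L^2(0,\infty)$ and put
$$H(w)=\int_0^wG,\qquad v(w)=\int_0^wG^2 .$$
The results are stated in terms of two increasing functions,
$$D(x)=\sqrt{v(H^{-1}(x))},\qquad \Psi(x)=\int_0^\infty D\big(xe^{-y^2}\big)\,dy. \tag{2}$$

**Remark 1.** If a fraction $1/x$ of the time is spent without pay, an echo survives for a lag of roughly $H^{-1}(x)$. Then $\sigma D(x)$ is the standard deviation of the luck accumulated over this lag. The quantity $\sigma\Psi(x)$ also accounts for extreme fluctuations at shorter lags.

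Throughout, $c$ and $C$ denote positive constants that depend only on $\bar s$ and may change from line to line.

## 3 Solution of the principal's long-run problem

We first ask whether rationing is needed, and then what the principal loses when she can use it. All proofs are in the Appendix.

### 3.1 Continuous employment

Every policy faces a trade-off between incentives, pay and unemployment.

**Proposition 1.** *For every policy and every fixed $x\ge1$, as $T\to\infty$,*
$$\langle u\rangle_T\ \ge\ c\,\sigma D(x)\,\langle s^2\rangle_T^{3/2}-C\,\sigma\Psi(x)\,(x\nu_T)^{1/3}-o(1).$$

Without unemployment the second term disappears. Since $D(x)$ increases to $\|G\|$, incentives then become infinitely expensive if $\|G\|=\infty$. The next result shows that this is the only obstruction.

**Proposition 2.**

*(i) Suppose that $\|G\|=\infty$. Take any $\sigma>0$, any policy and any sequence $T_n\to\infty$ along which $\langle u\rangle_{T_n}$ is bounded and $\nu_{T_n}\to0$. Then average output $\langle a\rangle_{T_n}$ tends to zero. In particular, $\Lambda^c=S$.*

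*(ii) Suppose that $\|G\|<\infty$, and put $b=\sigma\|G\|$. If $b<2S$, continuous employment can yield positive long-run profit. If $b<S$, then*
$$\Lambda^c\le b\Big(2+\sqrt{2\log(S/b)}\Big).$$
*Both statements are achieved, for suitable constants $\lambda,\bar u>0$, by the policy*
$$\chi_t=1,\qquad s_t=\min(\lambda R_t,1),\qquad u_t=R_t+\bar uK(t). \tag{3}$$

*(iii) With $m(t)=\int_0^tK$, we have $\|G\|=\infty$ if and only if $\int_1^\infty m(t)^{-2}\,dt=\infty$.*

Part (i) does not refer to the principal's objective, so it also constrains a principal who discounts. It applies to every memory with a finite mean lag $m(\infty)$, including the exponential one.

Policy (3) pays a declining premium that lifts the agent's demand to a target $\bar u$. When bad luck brings the demand close to the floor, the principal weakens incentives and lets the agent's memory of better times restore it. The floor never has to push, and his expected utility equals $\bar u$ at all times.

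### 3.2 Job rationing

The function $x\Psi(x)$ increases continuously from zero to infinity. Define $x_\sigma$ by
$$x_\sigma\Psi(x_\sigma)=S/\sigma .$$
A *rota* is a deterministic periodic schedule of work and layoff. During work it offers $s=1$ and $u=R$.

**Proposition 3.** *Fix the memory kernel and $\alpha$.*

*(i) For all sufficiently small $\sigma$,*
$$c\,\frac S{x_\sigma}\ \le\ \Lambda\ \le\ C\,\frac S{x_\sigma}.$$
*The upper bound is achieved by a rota with unemployment rate $1/x_\sigma$.*

*(ii) If $\|G\|<\infty$, then as $\sigma\to0$,*
$$\Lambda\ \sim\ \Lambda^c\ \sim\ \sigma\|G\|\sqrt{2\log(1/\sigma)} .$$

In part (i), the range of admissible $\sigma$ depends on the memory and on $\alpha$, but $c$ and $C$ do not. A rota with unemployment rate $1/x$ forgoes surplus $S/x$ and leaves the agent a rent of at most $C\sigma\Psi(x)$. The choice $x=x_\sigma$ balances these two costs. Timing layoffs by the agent's history, paying bonuses and varying the share can together reduce the loss by at most a constant factor.

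## 4 Agent's memory and long-term performance

We now specialize to power laws. In this section, $\asymp$ means that the ratio of the two sides stays between positive constants as $\sigma\to0$. These constants may depend on the kernel, $\alpha$ and $\bar s$.

**Proposition 4.** *Suppose that the mean lag is finite, or that $K(t)\sim c_0t^{-\beta}$ with $c_0>0$ and $0<\beta\le1$. Then, as $\sigma\to0$:*

| Memory | Minimal loss $\Lambda\asymp$ | Loss under continuous employment |
|---|---|---|
| finite mean lag | $\sigma^{2/3}$ | $\Lambda^c=S$ |
| $\beta=1$ | $\sigma^{2/3}(\log(1/\sigma))^{-1/3}$ | $\Lambda^c=S$ |
| $1/2<\beta<1$ | $\sigma^{2\beta/(4\beta-1)}$ | $\Lambda^c=S$ |
| $\beta=1/2$ | $\sigma\log(1/\sigma)$ | $\Lambda^c=S$ |
| $0<\beta<1/2$ | $\sigma\sqrt{\log(1/\sigma)}$ | $\Lambda^c\sim\Lambda$ |

*In the first three rows, fix $Q\ge1$. For small $\sigma$, every policy with $\limsup_T\ell_T\le Q\Lambda$ has $\liminf_T\nu_T\asymp\limsup_T\nu_T\asymp\Lambda/S$, with constants that also depend on $Q$.*

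The first row shows that the exponential model has the same orders of loss and unemployment as every memory in our class with a finite mean lag. Heavier tails lower both. Once $\beta$ falls below $1/2$, unemployment can be dispensed with.

The transition is sharp for a rule that guarantees employment. At $\beta=1/2$ an unrestricted principal earns almost the whole surplus when noise is small, and the rule reduces her long-run profit to zero. For any smaller $\beta$, the rule changes her loss only by a factor $1+o(1)$.

**Remark 2.** The test in Proposition 2(iii) depends only on the tail of the kernel. Mixing an exponential kernel with an arbitrarily small weight on a power law with $\beta<1/2$ therefore makes $\|G\|$ finite. The norm may be large, so the range of $\sigma$ covered by Proposition 2(ii) may be small.

## 5 Conclusion

For the mixtures of exponential memories considered here, self-respect and hidden effort force unemployment exactly when the echo of a payoff shock is not square integrable. The same echo determines the order of the small-noise cost of moral hazard. A fixed rota attains that order, and in the square-integrable case a policy without layoffs also attains the leading constant.

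The cost estimates concern a patient principal and small noise. We have not determined an exactly optimal policy, nor the leading constant when the echo is not square integrable. Discounting and risk aversion are left open as well.

## Appendix

### Preliminaries

The Laplace transform $\hat k(q)=\int\gamma(q+\gamma)^{-1}\mu(d\gamma)$ is a Stieltjes function. A nonzero function is Stieltjes if and only if its reciprocal is a complete Bernstein function (Schilling et al., 2012, Theorem 7.3). Expanding $1/\hat k$ as $q\to\infty$ therefore gives
$$\Phi(q):=\frac1{\hat k(q)}-1=\frac q\kappa+\int_0^\infty(1-e^{-qy})\,j(y)\,dy,$$
where $j\ge0$ and $J:=\int j=\kappa^{-2}\int\gamma^2\,d\mu-1<\infty$. By the same theorem, $\hat G=1/\Phi$ is Stieltjes, so $G$ is completely monotone. The equation $G=k+k*G$ gives $G\in C^1[0,\infty)$ and $G(0)=\kappa$. Since $\Phi(0)=0$, we have $\int G=\infty$.

The function $D^2$ has derivative $G\circ H^{-1}$, so it is concave and $D(x)^2\le\kappa x$. Consequently,
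$$D(\theta x)\ge\sqrt\theta\,D(x),\quad \Psi(\theta x)\ge\sqrt\theta\,\Psi(x)\quad(0<\theta\le1),\qquad D\le\Psi. \tag{4}$$
Fubini's theorem and a split of (2) at $y=\sqrt{\log x}$ give, respectively,
$$\Psi(x)=\int_0^x\sqrt{\log(x/h)}\,dD(h),\qquad \Psi(x)\le D(x)\sqrt{\log x}+2\sqrt\kappa\quad(x\ge1). \tag{5}$$
By monotone convergence, $\Psi(x)\to\infty$ as $x\to\infty$.

For continuous $F$ with $F_0=0$, we define $(G*dF)_t=\int_0^tG(t-z)\,dF_z$ by integration by parts. Given a policy, put
$$o=1-\chi,\qquad A_t=L_t+\int_0^t\chi_z(u_z-R_z)\,dz,\qquad Y=G*(\sigma s\,dB),\qquad Y^0=G*dB .$$
The process $A$ is nondecreasing. All these processes, as well as $R$ and $G$, are set to zero at negative times. Solving the renewal equation (1) gives
$$R=G*(dU+dL-R\,dt)=Y+G*dA-G*(oR\,dt). \tag{6}$$
Since $\Phi\hat G=1$, an equivalent form is
$$dR_t=\kappa\big[dU_t+dL_t-R_t\,dt+\big((j*R)_t-JR_t\big)\,dt\big]. \tag{7}$$
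For a rota, (7) has a unique reflected solution, by Picard iteration and the Lipschitz continuity of the Skorokhod map.

### A stopping representation

Let $\xi_r$ be $r/\kappa$ plus a compound Poisson process with jump intensity $j(y)\,dy$, independent of $B$ and of the policy. Its Laplace exponent is $\Phi$, so
$$E\int_0^\infty\varphi(\xi_r)\,dr=\int_0^\infty\varphi(y)G(y)\,dy\qquad(\varphi\ge0). \tag{8}$$
In particular, $H(w)$ is the expected time that $\xi$ needs to pass $w$.

Fix a date $t$. We call $r\mapsto t-\xi_r$ the *chain*. Let $\mathbf e$ be an independent standard exponential variable, and put
$$\zeta=\inf\Big\{r:\int_0^ro_{t-\xi_y}\,dy>\mathbf e\Big\},\qquad \Delta_r=Y_t-Y_{t-\xi_r},\qquad \Delta^0_r=Y^0_t-Y^0_{t-\xi_r}.$$
The symbol $E_\xi$ integrates over $\xi$ and $\mathbf e$ only, while $E$ integrates over everything. A *rule* is a bounded, jointly measurable time $\tau$ that is a stopping time of $\xi$ for each fixed realization of $B$ and the policy. Families of rules indexed by $t$ are taken measurable in $t$.

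Up to time $r$ the chain sweeps finitely many intervals. For a continuous $F$ vanishing on $(-\infty,0]$, let $I_r(F)$ be $\kappa$ times the sum of the increments of $F$ over these intervals. For every bounded stopping time $\tau$ of $\xi$,
$$(G*dF)_t-E_\xi(G*dF)_{t-\xi_\tau}=E_\xi I_\tau(F). \tag{9}$$
Indeed, if $F$ is absolutely continuous with bounded derivative, then $I_r(F)=\int_0^rF'(t-\xi_y)\,dy$, and (9) follows from (8) and the strong Markov property. Both sides are continuous in $F$ for the supremum norm on $[0,t]$, because the expected number of intervals is finite. This gives the general case.

**Lemma 1.** *For every policy and rule, $R_t\ge E_\xi\Delta_{\tau\wedge\zeta}$. If $u=\chi R$, equality holds for $\tau=\inf\{r:R_{t-\xi_r}=0\}$.*

*Proof.* Given $\mathbf e$, the time $\tau\wedge\zeta$ is a stopping time of $\xi$. Apply (9) to $F=A-\int oR\,dz$, for which $G*dF=R-Y$ by (6). Given $\xi$, the time $\zeta$ has hazard rate $o_{t-\xi_r}$. Hence
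$$E_\xi\int_0^{\tau\wedge\zeta}(oR)_{t-\xi_r}\,dr=E_\xi\big[R_{t-\xi_\zeta};\ \zeta\le\tau\big].$$
Combining the two identities yields
$$R_t=E_\xi\Delta_{\tau\wedge\zeta}+E_\xi\big[R_{t-\xi_\tau};\ \tau<\zeta\big]+E_\xi I_{\tau\wedge\zeta}(A).$$
The last two terms are nonnegative. The stated $\tau$ is at most $\kappa t$, and it makes the first of them zero. If $u=\chi R$, then $A=L$ does not increase on the intervals swept before $\tau$, so the second is zero as well. ∎

### Estimates along the chain

**Lemma 2.** *For every policy, every real $t$ and every $x>0$,*
$$\Big\|\sup_{r\le x}|\Delta_r|\Big\|_{3/2}\le C\sigma\Psi(x),\qquad \Big\|\sup_{r\le x}|\Delta^0_r|\Big\|_{3/2}\le C\Psi(x),\qquad E|\Delta^0_x|\le3D(x).$$

*Proof.* Since $G$ is nonincreasing on $[0,\infty)$,
$$\int_{\mathbb R}\big(G(y+w)-G(y)\big)^2dy\le v(w)+\int_0^\infty\big(G(y)^2-G(y+w)^2\big)\,dy\le2v(w).$$
By the exponential martingale inequality, $y\mapsto Y_{t-y}$ has sub-Gaussian increments for the metric $\sigma\bar s\sqrt{2v(|y-y'|)}$.

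Dudley's inequality bounds the $L^2$ norm of the oscillation of such a process over a set by an absolute constant times $\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon$, where $N$ is the covering number (Ledoux and Talagrand, 1991, Chapter 11). We apply it conditionally on $\xi$ to the set $\xi[0,x]$.

Fix $w>0$. Let $\theta_0=0$, and let $\theta_{i+1}$ be the time at which $\xi$ passes $\xi_{\theta_i}+w$. Then $N_w=\min\{i:\theta_i>x\}$ intervals of length $w$ cover $\xi[0,x]$. The time $\theta_{N_w}$ is no later than the passage of $\xi_x+w$. Wald's identity therefore gives $H(w)\,EN_w\le x+H(w)$, that is,
$$E(N_w-1)\le x/h,\qquad h=H(w). \tag{10}$$
For $h\le x$, Jensen's inequality gives $\|\sqrt{\log N_w}\|_{3/2}\le1+\sqrt{\log(x/h)}$. For $h>x$, the bound $(\log N_w)^{3/4}\le N_w-1$ gives $\|\sqrt{\log N_w}\|_{3/2}\le(x/h)^{2/3}$.

By Minkowski's inequality, the first norm in the lemma is at most $C\sigma$ times
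$$D(x)+\int_0^x\sqrt{\log(x/h)}\,dD(h)+\int_x^\infty(x/h)^{2/3}\,dD(h).$$
The middle term is $\Psi(x)$ by (5). For the last term, integrate by parts and use $D(h)\le D(x)\sqrt{h/x}$ to obtain at most $4D(x)$. This proves the first bound. The proof for $\Delta^0$ is identical.

Finally, (10) gives $P(\xi_x>w)\le x/H(w)$. Hence
$$E|\Delta^0_x|\le\sqrt2\,E\sqrt{v(\xi_x)}\le\sqrt2\int_0^\infty\min(1,x/h)\,dD(h)\le2\sqrt2\,D(x).\qquad∎$$

**Lemma 3.** *For every policy, every $x\ge1$ and every family of rules $\tau\le x$,*
$$\langle u\rangle_T\ \ge\ \frac1T\int_0^TE\Delta_\tau\,dt-C\sigma\Psi(x)(x\nu_T)^{1/3}.$$

*Proof.* Lemma 1 gives $u_t\ge\chi_tR_t\ge E_\xi[\chi_t\Delta_{\tau\wedge\zeta}]$. The variable in brackets equals $\Delta_\tau$ outside the event $\mathcal B_t=\{o_t=1\}\cup\{\zeta\le x\}$. By Hölder's inequality and Lemma 2,
$$Eu_t\ge E\Delta_\tau-C\sigma\Psi(x)P(\mathcal B_t)^{1/3}.$$
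Moreover, $P(\mathcal B_t)\le Eo_t+\int_0^xEo_{t-\xi_r}\,dr$. Since $\xi$ is independent of $o$, the average of this bound over $t\in[0,T]$ is at most $(1+x)\nu_T$. Jensen's inequality completes the proof. ∎

**Proof of Proposition 1.** Let $g(y)=G(y)-EG(y-\xi_x)$. By (8), this is the occupation density of $\xi$ up to time $x$. Thus $0\le g\le\kappa$ and $\int g=x$, so $\|g\|<\infty$.

Choose $w$ with $H(w)=x/2$. By (8), $P(\xi_x\le w)\le H(w)/x=1/2$. The Cauchy–Schwarz inequality gives
$$\int_0^wGg\ \ge\ v(w)-v(w)P(\xi_x\le w)\ \ge\ v(w)/2 .$$
A second application of it, together with (4), gives
$$\|g\|\ge D(x/2)/2\ge D(x)/3. \tag{11}$$

By the stochastic Fubini theorem, $E_\xi\Delta_x=\sigma M_t$, where $M_t=\int_0^tg(t-z)s_z\,dB_z$. Use the rule $\tau=x\,\mathbf 1\{M_t>0\}$. Then $E\Delta_\tau=\sigma E|M_t|/2$. The Burkholder–Davis–Gundy inequality gives $EM_t^4\le C\|g\|^4$, so Hölder's inequality yields
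$$E|M_t|\ge\frac{(EM_t^2)^{3/2}}{(EM_t^4)^{1/2}}\ge c\,\frac{(EM_t^2)^{3/2}}{\|g\|^2}.$$
Since $s$ is bounded and $g\in L^2$, we have $\langle M^2\rangle_T=\|g\|^2\langle s^2\rangle_T+o(1)$. Jensen's inequality, (11) and Lemma 3 prove the claim. ∎

Let $\Gamma(x)$ be the supremum of $\liminf_{t\to\infty}E\Delta^0_\tau$ over families of rules $\tau\le x$ that depend only on $B$ and $\xi$. It does not depend on the policy.

**Lemma 4.** *We have $\Gamma(x)\ge c\Psi(x)$ for all $x>0$. If $\|G\|<\infty$, then $\Gamma(x)\ge(1-o(1))\|G\|\sqrt{2\log x}$ as $x\to\infty$.*

*Proof. Step 1: two rules.* The rule $\tau=x\,\mathbf 1\{E_\xi\Delta^0_x>0\}$ and (11) give
$$\Gamma(x)\ge\|g\|/\sqrt{2\pi}\ge D(x)/8. \tag{12}$$
Next put $Z_t=\sup_{r\le x}\Delta^0_r\ge0$. For $\vartheta>0$, stop when $\Delta^0$ first exceeds $\vartheta$, or at time $x$ if it has not done so. Right-continuity and Lemma 2 give
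$$\Gamma(x)\ge\vartheta\liminf_{t\to\infty}P(Z_t>\vartheta)-3D(x). \tag{13}$$

*Step 2: a lower bound for Gaussian suprema.* Consider a continuous centered Gaussian process on a compact set, with closed balls $\mathcal O(y,\varepsilon)$ in its canonical metric. By Talagrand's (1987) theorem, there is a probability measure $\pi'$ with
$$\sup_y\int_0^\infty\sqrt{\log\big(1/\pi'(\mathcal O(y,\varepsilon))\big)}\,d\varepsilon\le C\,E\sup .$$
We need the known averaged consequence that, for every probability measure $\pi$,
$$\int\pi(dy)\int_0^\infty\sqrt{\log\big(1/\pi(\mathcal O(y,\varepsilon))\big)}\,d\varepsilon\le C\,E\sup . \tag{14}$$
To derive it, put $\varrho(y)=\pi'(\mathcal O(y,\varepsilon))/\pi(\mathcal O(y,2\varepsilon))$. If $y\in\mathcal O(y',\varepsilon)$, then $\mathcal O(y',\varepsilon)\subset\mathcal O(y,2\varepsilon)$. Fubini's theorem therefore gives $\int\varrho\,d\pi\le1$. Since $\sqrt{\log^+\varrho}\le\varrho$,
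$$\int\sqrt{\log\big(1/\pi(\mathcal O(y,2\varepsilon))\big)}\,\pi(dy)\le1+\int\sqrt{\log\big(1/\pi'(\mathcal O(y,\varepsilon))\big)}\,\pi(dy).$$
Integrate over $\varepsilon$ up to the diameter, which is at most $C\,E\sup$, to obtain (14).

*Step 3: the expected supremum.* Condition on $\xi$, and suppose that $\xi_x\le t$. The canonical metric of $y\mapsto Y^0_t-Y^0_{t-y}$ on $[0,t]$ is at least $\sqrt{v(|y-y'|)}$. Apply (14) on the closure of $\xi[0,x]$. Take for $\pi$ the conditional law of $\xi_V$, where $V$ is independent and uniform on $[0,x]$.

Write $\pi_w=\pi([\xi_V-w,\xi_V+w])$. Taking expectations and letting $t\to\infty$, monotone convergence gives
$$C\liminf_{t\to\infty}EZ_t\ \ge\ \int_0^\infty E\sqrt{\log(1/\pi_w)}\ d\sqrt{v(w)} .$$
By (8), $E\pi_w\le2H(w)/x$. Hence $\pi_w\le4H(w)/x$ with probability at least $1/2$. By (5) and (4), the integral is at least $\Psi(x/4)/2\ge\Psi(x)/4$.

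Thus $\liminf_tEZ_t\ge c\Psi(x)$. Now use $EZ_t\le\vartheta+\|Z_t\|_{3/2}P(Z_t>\vartheta)^{1/3}$ with $\vartheta=c\Psi(x)/2$. By Lemma 2, $\liminf_tP(Z_t>\vartheta)$ is bounded below by a positive constant. Then (13) gives $\Gamma(x)\ge c\Psi(x)-3D(x)$. Adding $24$ times (12) proves the first claim.

*Step 4: the square-integrable case.* Fix $\varepsilon\in(0,1)$, and choose $w$ with $\int_w^\infty G^2\le\varepsilon^2\|G\|^2$. The points $\xi_{i\kappa w}$, for $0\le i\le n=\lfloor x/(\kappa w)\rfloor$, are at least $w$ apart. Given $\xi$, the variables $-Y^0_{t-\xi_{i\kappa w}}$ converge in law as $t\to\infty$ to a centered Gaussian vector. Its variances are $\|G\|^2$ and its correlations are at most $\varepsilon$.

By Slepian's inequality, the maximum of this vector stochastically dominates
$$\|G\|\Big(\sqrt{1-\varepsilon}\,\max_{i\le n}\eta_i+\sqrt\varepsilon\,\eta\Big),$$
where $\eta,\eta_0,\dots,\eta_n$ are independent standard normal variables. Also, $Y^0_t$ has variance at most $\|G\|^2$. For $\vartheta=(1-\varepsilon)\|G\|\sqrt{2\log x}$, it follows that $\liminf_tP(Z_t>\vartheta)\to1$ as $x\to\infty$. Apply (13) with $D\le\|G\|$, and let $\varepsilon\to0$. ∎

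### Proofs of the remaining propositions

**Proof of Proposition 2.** (i) For each $x\ge1$, Proposition 1 gives
$$c\,\sigma D(x)\limsup_n\langle s^2\rangle_{T_n}^{3/2}\le\sup_n\langle u\rangle_{T_n}.$$
Letting $x\to\infty$ shows that $\langle s^2\rangle_{T_n}\to0$. Hence $\langle a\rangle_{T_n}\to0$ and $\delta_{T_n}\to1$. Under continuous employment this applies to every sequence with bounded loss, so $\Lambda^c\ge S$.

(ii) Insert (3) into (7), with $L=0$ and $s=\min(\lambda R^+,1)$:
$$dR_t=\kappa\big[\sigma\min(\lambda R_t^+,1)\,dB_t+\big(\bar uK(t)+(j*R)_t-JR_t\big)\,dt\big].$$
This Lipschitz equation has a unique solution, with locally bounded second moments.

Let $\bar R_t=\sup_{z\le t}R_z^-$. On an interval where $R<0$, the noise vanishes and $R'\ge-\kappa J\bar R$. Hence $\bar R_t\le\kappa J\int_0^t\bar R_z\,dz$, and Gronwall's inequality gives $R\ge0$. So (3) is a policy with $L=0$.

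Laplace transforms give $G*K=1-K$. By (6),
$$R_t=\bar u(1-K(t))+Y_t,\qquad Eu_t=\bar u .$$

Suppose that $b<S$. Take $\lambda=1/b$ and $\bar u=b\big(1+\sqrt{2\log(S/b)}\big)$. The variable $Y_t$ is the terminal value of a martingale with quadratic variation at most $b^2$. Therefore
$$\limsup_tE(1-s_t)^2\le\limsup_tP(R_t<b)\le e^{-(\bar u-b)^2/(2b^2)}=b/S .$$
Thus $\limsup_T\ell_T\le\bar u+b$, as claimed.

Suppose only that $b<2S=1/\alpha$, and choose $\lambda\in(\alpha,1/b)$. The Itô isometry gives $ER_t^2\le\bar u^2+\lambda^2b^2\sup_{z\le t}ER_z^2$, so $ER_t^2\le\bar u^2/(1-\lambda^2b^2)$. Since $2s-s^2\ge2\lambda R-\lambda^2R^2$,
$$\liminf_tEp_t\ge\Big(\frac\lambda\alpha-1\Big)\bar u-\frac{S\lambda^2\bar u^2}{1-\lambda^2b^2}.$$
This is positive for small $\bar u$.

(iii) Monotonicity gives $G(t)\le H(t)/t$, and Hardy's inequality gives $\|H(t)/t\|\le2\|G\|$. Lemma 1 of Erickson (1973) bounds the renewal function by $t/m(t)\le1+H(t)\le2t/m(t)$. Since $G$ is bounded and $1/t\in L^2(1,\infty)$, the test follows. ∎

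**Proof of Proposition 3.** *Upper bound.* Fix $x>1$. Take a rota with period $t_0$, where $\kappa t_0=1/(2+4J)$, which is off for a fraction $1/x$ of each period. Extend it periodically to negative times. This does not change $\Delta_{\tau\wedge\zeta}$, because $\Delta$ is constant once the chain has passed zero.

Any interval of length $y$ contains at least $(y-t_0)/x$ units of layoff. Suppose that $\xi$ jumps $n$ times during a block of chain time of length $x$. Then the integral of $o_{t-\xi_r}$ over the block is at least $1-\kappa t_0(n+1)/x$. The number $n$ is Poisson with mean $Jx$. Given the past, the probability of surviving the block is therefore at most
$$\exp\big(-1+\kappa t_0+Jx(e^{\kappa t_0/x}-1)\big)\le\exp\big(-1+\kappa t_0(1+2J)\big)=e^{-1/2}.$$
Hence $P(\zeta>ix)\le e^{-i/2}$ for all integers $i\ge0$.

Because the rota is deterministic, the pair $(\mathbf 1\{\zeta>ix\},\xi_{ix})$ is independent of $B$ and of the later increments of $\xi$. The equality in Lemma 1, followed by Lemma 2 at the date $t-\xi_{ix}$, gives
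$$ER_t\le\sum_{i\ge0}E\Big[\mathbf 1\{\zeta>ix\}\sup_{r\le x}|\Delta_{ix+r}-\Delta_{ix}|\Big]\le C\sigma\Psi(x).$$
Since $\delta_T\to1/x$, we obtain $\limsup_T\ell_T\le S/x+C\sigma\Psi(x)$. Taking $x=x_\sigma$ proves the upper bound in (i). As $x_\sigma\to\infty$, it also shows that $\Lambda\to0$ when $\sigma\to0$.

*Lower bound.* Take any policy and a family of rules $\tau\le x$, where $x\ge1$. Put $F=\sigma\int_0^\cdot(s_z-1)\,dB_z$. By (9),
$$E\Delta_\tau=\sigma E\Delta^0_\tau+EI_\tau(F).$$
Given $\xi$, let $\mathcal R=\{t-\xi_r:r\le x\}$, and consider the martingale
$$M_z=\kappa\sigma\int_0^z\mathbf 1_{\mathcal R}(y)(s_y-1)\,dB_y .$$
Then $I_r(F)=M_t-M_{(t-\xi_r)^+}$ for $r\le x$. Doob's inequality gives
$$E|I_\tau(F)|\le4(EM_t^2)^{1/2}=4\sigma\Big(\kappa\int_0^xE\big[(1-s_{t-\xi_r})^2;\ \xi_r\le t\big]\,dr\Big)^{1/2}.$$
The average of this bound over $t\in[0,T]$ is at most $4\sigma\sqrt{\kappa x\delta_T}$.

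Insert this estimate into Lemma 3, and use $\langle u\rangle_T\le\ell_T$ and $\nu_T\le\delta_T\le\ell_T/S$. Let $T\to\infty$ along a sequence realizing $\liminf\ell_T$, optimize over the rules, and let the policy's loss approach $\Lambda$. We obtain, for every $x\ge1$,
$$\Lambda\ \ge\ \sigma\Big[\Gamma(x)-C\Psi(x)(x\Lambda/S)^{1/3}-4\sqrt{\kappa x\Lambda/S}\Big]. \tag{15}$$
In particular, $\Lambda>0$, because $\Gamma(x)>0$.

Take $x=\eta S/\Lambda$ for a fixed $\eta>0$. Then $x\to\infty$ and $\Psi(x)\to\infty$ as $\sigma\to0$. By Lemma 4, the bracket in (15) is at least $(c-C\eta^{1/3}-o(1))\Psi(x)$. Choose $\eta$, depending only on $\bar s$, so small that $c-C\eta^{1/3}\ge2\eta$. For small $\sigma$ we then have $\Lambda\ge\eta\sigma\Psi(x)$, that is, $x\Psi(x)\le S/\sigma$. Hence $x\le x_\sigma$, and $\Lambda\ge\eta S/x_\sigma$. This proves (i).

For (ii), Proposition 2(ii) gives
$$\Lambda\le\Lambda^c\le(1+o(1))\,\sigma\|G\|\sqrt{2\log(1/\sigma)} .$$
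For any fixed $\eta>0$, the choice $x=\eta S/\Lambda$ therefore satisfies $\log x\ge(1-o(1))\log(1/\sigma)$. By (15), (5) and the second part of Lemma 4,
$$\Lambda\ge\big(1-C\eta^{1/3}-o(1)\big)\,\sigma\|G\|\sqrt{2\log x}.$$
Letting $\sigma\to0$ and then $\eta\to0$ completes the proof. ∎

**Proof of Proposition 4.** Here $\asymp$ also refers to large values of $t$ and $x$. If the mean lag is finite, the elementary renewal theorem and monotonicity give $G(t)\to1/m(\infty)$.

Otherwise, apply Karamata's Tauberian theorem and the monotone density theorem (Bingham et al., 1987, Section 1.7) to $\hat G(q)=\hat k(q)/(q\hat K(q))$. They give
$$G(t)\sim\frac{t^{\beta-1}}{c_0\,\mathrm B(\beta,1-\beta)}\quad(\beta<1),\qquad G(t)\sim\frac1{c_0\log t}\quad(\beta=1),$$
where $\mathrm B$ is the beta function. In the five rows of the table, $D(x)^2$ is therefore asymptotic to a positive multiple of
$$x,\qquad x/\log x,\qquad x^{2-1/\beta},\qquad\log x,\qquad1,$$
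respectively.

In the first three rows, $D$ is regularly varying with positive index. Potter's bounds and $D(h)\le\sqrt{\kappa h}$ give $D(h)\le C_1D(x)(h/x)^\varepsilon$ for $h\le x$ and large $x$, with some $C_1,\varepsilon>0$. Hence $\Psi\asymp D$.

In the last two rows, (5) and the bound $\Psi(x)\ge D(\sqrt x)\sqrt{(\log x)/2}$ give $\Psi(x)\asymp\log x$ and $\Psi(x)\asymp\sqrt{\log x}$, respectively. Solving $x\Psi(x)=S/\sigma$ and applying Propositions 2 and 3 yields the table.

Finally, consider the first three rows and a policy with $\limsup_T\ell_T\le Q\Lambda$. The bound $\nu_T\le\ell_T/S$ gives $\limsup_T\nu_T\le Q\Lambda/S$. For small $\sigma$ and large $T$ we have $\delta_T\le1/4$, and hence $\langle s^2\rangle_T\ge1/4$.

We know that $\sigma D(x_\sigma)\asymp\Lambda$ and that $D$ has positive index. We can therefore fix $C_2\ge1$ such that, at $x=C_2x_\sigma$ and for small $\sigma$, the first term in Proposition 1 is at least $2Q\Lambda$ for large $T$. Since $\limsup_T\langle u\rangle_T\le Q\Lambda$, the second term must asymptotically cancel at least half of the first. As $\Psi\asymp D$, this bounds $\liminf_Tx\nu_T$ below by a positive constant. The claim follows from $1/x\asymp\Lambda/S$. ∎
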